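\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm, natbib, enumitem}
\usepackage[margin=1in]{geometry}
\setlist[enumerate,1]{label={\upshape (\roman*)}}

\newcommand{\too}{\stackrel{o}{\to}}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\TT}{\mathbb T}
\newcommand{\Xsf}{\mathsf X}
\newcommand{\one}{\mathbf 1}
\newcommand{\two}{\mathbf 2}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Conditions for Global Convergence]{Conditions for Global Convergence of
Dynamic Programming in Ordered Vector Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stachurski and Peng (2025) study regular, order continuous, concave dynamic
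programs on an order interval of a countably Dedekind complete Riesz space. Under
a lower perimeter condition, they show that value function iteration converges
from initial values that the Bellman operator maps upward. We show that their
hypotheses give convergence from \emph{every} initial value, even with vanishing
errors, provided that the interval is weakly $\sigma$-distributive and obeys the
monotone convergence theorem for step functions. Both properties hold in spaces
of measurable functions and in $L^p$ over a $\sigma$-finite measure. They are also
exact: after a factor of bounded sequences is adjoined, global convergence holds
for all such programs if and only if the interval has both. Parallel results hold
for absolutely order contracting programs with bounded majorants. In contrast,
optimistic policy iteration can fail to converge globally in two dimensions. A
simple safeguard repairs it.

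\smallskip
\noindent \textbf{Subject classification.}
\emph{dynamic programming, value iteration, Riesz space}
\end{abstract}

\maketitle

\section{Introduction}

Many dynamic programs in economics and operations research are not contractions.
Some have no discounting, and others aggregate future values nonlinearly. Abstract
dynamic programming treats such problems through the monotonicity of their
operators \citep{bertsekas2022, ss2025}. Within this theory, \citet{sp2025} give
testable conditions on policy operators acting in a Riesz space. Their
Theorem~5.1 covers concave operators and their Theorem~5.3 covers absolutely order
contracting ones. Each yields an optimal policy, a unique solution $v^*$ of the
Bellman equation $v = Tv$, and convergence of the standard algorithms.

The convergence in these theorems is one-sided. It applies to initial values with
$v \leq Tv$, all of which lie below $v^*$. The theorems do not cover optimistic
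initial values or computational errors. Nor do they supply upper bounds that
converge to $v^*$, which are needed to certify the accuracy of an iterate.

Later work leaves this gap open. \citet[Theorems~3.2--3.3]{psy2026a} assume that
every policy operator is globally stable, and again obtain one-sided convergence.
\citet[Theorems~3.3--3.4]{psy2026b} obtain global convergence of value iteration
for bounded measurable functions, but require a common discount operator with
spectral radius below one. The difficulty goes back to \citet{strauch1966}: value
iteration from above can miss the value function. The usual remedies are
compactness and semicontinuity \citep{schal1975, bertsekas1977, blv2024}, or
uniform boundary conditions that force a geometric rate \citep{du1990, rs2021}.

We show that, under the hypotheses of \citet{sp2025}, the only obstruction for
concave programs lies in the value space, and we identify it. Call an order
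interval \emph{admissible} if it is weakly $\sigma$-distributive and obeys the
monotone convergence theorem for step functions. Every concrete value space in
\citet{sp2025} is admissible. Our results are as follows.
\begin{enumerate}
\item On an admissible interval, the hypotheses of their concave theorem imply
that value iteration converges from every initial value and tolerates vanishing
errors (Theorem~\ref{t:concave}). The same holds for absolutely order contracting
programs with bounded majorants (Theorem~\ref{t:contract}). No topology on actions
and no uniform rate of discounting is assumed.
\item Admissibility is necessary and sufficient for either conclusion, once the
interval is enlarged by a factor of bounded sequences (Theorem~\ref{t:iff}). For
bounded functions modulo the null sets of a continuous submeasure, admissibility
is equivalent to the existence of an equivalent probability
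(Proposition~\ref{p:maharam}).
\item Under the same hypotheses, optimistic policy iteration need not converge
globally (Example~\ref{e:opi}). On an admissible interval a safeguarded version
does. For concave programs with uniformly positive rewards, no safeguard is needed
(Proposition~\ref{p:opi}).
\end{enumerate}

The mechanism is that existence of greedy policies acts as a form of compactness.
For real-valued convex functionals this principle is due to \citet{james1964} and
\citet{simons1972}. \citet{jst2006} used it to derive order continuity of convex
risk measures from attainment of a supremum (see also \citealp{owari2014}), and
that result suggested our approach. It does not apply here. A supremum of concave
operators need not be convex, and the Riesz space may have no order continuous
functionals. We use instead an averaging argument on a tree of perturbations,
which also reveals the two conditions on the space.

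Section~\ref{s:pre} introduces admissibility and Section~\ref{s:adp} recalls
abstract dynamic programs. Section~\ref{s:fp} proves a continuity theorem and a
fixed point theorem. Section~\ref{s:opt} contains the main results, and
Section~\ref{s:app} gives applications.

\section{Preliminaries}\label{s:pre}

\subsection{Ordered Vector Space}

Throughout, $\NN = \{1,2,\ldots\}$, $E$ is a countably Dedekind complete Riesz
space, $0 < b \in E$, and $V = [0,b]$. Such a space is Archimedean. We set
$E_b = \bigcup_n [-nb, nb]$. We write $v_n \too v$ when $|v_n - v| \leq d_n$ for
some $d_n \downarrow 0$. For an order bounded sequence this means that
$\liminf v_n = \limsup v_n = v$. A map $S$ is \textbf{order continuous} if
$v_n \uparrow v$ implies $Sv_n \uparrow Sv$. As in \citet{sp2025}, this definition
concerns increasing sequences only. The \textbf{lower perimeter} $\partial V$
consists of those $v \in V$ that dominate no strictly positive multiple of $b$.

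For a measurable space $\Xsf$, let $m\Xsf$ and $bm\Xsf$ denote the measurable and
the bounded measurable real functions. We use the Loomis--Sikorski representation
\citep[314M and \S 363]{fremlin2002}: there are a measurable space $\Xsf$ and a
$\sigma$-ideal $\mathcal N$ of measurable sets such that $E_b$ is Riesz isomorphic
to $bm\Xsf/\mathcal N$, with $b$ corresponding to $\one$. Bounded countable suprema
and infima are computed pointwise. ``Almost every'' (a.e.) refers to $\mathcal N$,
which need not come from a measure.

\subsection{Admissible Intervals}

A \textbf{step function} is a map $h \colon (0,1] \to E_b$ that, for some $k$, is
constant on every interval $((i-1)2^{-k}, i2^{-k}]$. Its integral $\int h$ is the
average of these $2^k$ values. We call $V$ \textbf{admissible} if it satisfies both
of the following conditions.
\begin{enumerate}
\item[(D)] If $a_{j,n} \in V$ and $a_{j,n} \downarrow 0$ as $n \to \infty$ for each
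$j \in \NN$, then
$\bigwedge_{\varphi \in \NN^\NN} \bigvee_j a_{j,\varphi(j)} = 0$.
\item[(M)] If $h_k$ are $V$-valued step functions and $h_k(\xi) \downarrow 0$ for
each $\xi \in (0,1]$, then $\int h_k \downarrow 0$.
\end{enumerate}
Condition (D) is \textbf{weak $\sigma$-distributivity} \citep{wright1971}.
Condition (M) is a monotone convergence theorem. Both can be checked
coordinatewise, so a product of two intervals is admissible exactly when both
factors are.

\begin{lemma}\label{l:spaces}
Suppose that for every $0 < c \in V$ there is a positive linear functional
$\lambda$ on $E_b$ such that $\lambda(c) > 0$ and $\lambda(d_n) \to 0$ whenever
$d_n \downarrow 0$. Then $V$ is admissible. In particular, $V$ is admissible when
$E$ is $\RR^\Xsf$, $m\Xsf$, $bm\Xsf$, or $L^p(\mu)$ with $\mu$ $\sigma$-finite and
$0 \leq p \leq \infty$.
\end{lemma}

\begin{proof}
If (D) fails, the suprema in (D) have a common lower bound $c > 0$. Take $\lambda$
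for this $c$, and choose $\varphi$ with
$\lambda(a_{j,\varphi(j)}) \leq 2^{-j-1}\lambda(c)$. Then
$\lambda(c) \leq \sum_j \lambda(a_{j,\varphi(j)}) \leq \lambda(c)/2$, a
contradiction. If (M) fails, take $\lambda$ for $c = \bigwedge_k \int h_k$. Then
$\lambda(c) \leq \int_0^1 \lambda(h_k(\xi))\,d\xi \to 0$, again a contradiction. In
the first three spaces listed, point evaluations serve as $\lambda$. In $L^p(\mu)$,
use $\lambda(f) = \int_A (f/b)\,d\mu$, where $A \subset \{c > 0\}$ has finite
positive measure.
\end{proof}

The next lemma replaces the usual $\varepsilon 2^{-j}$ argument. It is a simple
form of a device of \citet{fremlin1975}.

\begin{lemma}\label{l:sum}
Let {\upshape (D)} hold and let $J$ be countably infinite. Suppose that
$e_{j,n} \downarrow 0$ in $E_b$ for each $j \in J$. Then there is a family
$(s_\varphi)_{\varphi \in \NN^J}$ in $V$ with infimum zero such that
\[
b \wedge \sum_{j \in J'} e_{j,\varphi(j)} \leq s_\varphi
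\quad \text{for every $\varphi$ and every finite } J' \subset J.
\]
\end{lemma}

\begin{proof}
Identify $J$ with $\NN$ and put
$s_\varphi = \bigvee_j (2^j e_{j,\varphi(j)} \wedge b)$. The infimum is zero by (D).
At a.e.\ $x$ with $s_\varphi(x) < 1$ we have
$e_{j,\varphi(j)}(x) \leq 2^{-j}s_\varphi(x)$ for all $j$, which gives the
inequality. Where $s_\varphi(x) = 1$ it is trivial.
\end{proof}

\begin{lemma}\label{l:bct}
Let $V$ be admissible. If $h_k$ are $V$-valued step functions and
$h_k(\xi) \too 0$ for every $\xi$, then $\bigwedge_k \int h_k = 0$.
\end{lemma}

\begin{proof}
Put $c = \bigwedge_k \int h_k$ and $H_{j,n} = h_j \vee \cdots \vee h_{j+n}$. Apply
Lemma~\ref{l:sum} to $e_{j,n} = \bigvee_m \int H_{j,m} - \int H_{j,n}$. Fix
$\varphi$ and let $g_k = \bigwedge_{j \leq k} H_{j,\varphi(j)}$. These step
functions decrease, and $g_k(\xi) \leq \bigvee_{i \geq k} h_i(\xi) \downarrow 0$.
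Hence $\int g_k \downarrow 0$ by (M). For
$m \geq \max\{k, \varphi(1), \ldots, \varphi(k)\}$ we have
\[
h_k - g_k = \bigvee_{j \leq k} (h_k - H_{j,\varphi(j)})
\leq \sum_{j \leq k} (H_{j,m} - H_{j,\varphi(j)}).
\]
Integrating, and using $c \leq b$, gives
$c - \int g_k \leq b \wedge \sum_{j \leq k} e_{j,\varphi(j)} \leq s_\varphi$. Letting
$k \to \infty$ shows that $c \leq s_\varphi$. As $\varphi$ was arbitrary, $c = 0$.
\end{proof}

\section{Abstract Dynamic Programs}\label{s:adp}

\subsection{Definition and Properties}

The terminology follows \citet{ss2025} and \citet{sp2025}. An \textbf{abstract
dynamic program} (ADP) on $V$ is a pair $(V,\TT)$, where
$\TT = \{T_\sigma : \sigma \in \Sigma\}$ is a nonempty family of order preserving
self-maps of $V$. A policy $\sigma$ is \textbf{$v$-greedy} if
$T_\sigma v \geq T_\tau v$ for all $\tau \in \Sigma$. The ADP is
\begin{itemize}
\item \textbf{regular} if every $v \in V$ has a greedy policy,
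\item \textbf{well-posed} if every $T_\sigma$ has exactly one fixed point
$v_\sigma$,
\item \textbf{order continuous}, or \textbf{concave}, if every $T_\sigma$ is, and
\item \textbf{absolutely order contracting} if for each $\sigma$ there is an order
continuous linear operator $K_\sigma$ on $E$ such that, for all $v,w \in V$,
\[
|T_\sigma v - T_\sigma w| \leq K_\sigma |v-w|
\quad \text{and} \quad K_\sigma^n |v-w| \too 0.
\]
\end{itemize}
In the last case, we say that the ADP has \textbf{bounded majorants} if the
$K_\sigma$ can be chosen so that $K_\sigma b \leq Lb$ for one constant $L$ and all
$\sigma$. The constant may exceed one. We say that the \textbf{perimeter condition}
holds if no $T_\sigma$ has a fixed point in $\partial V$.

\subsection{Optimality and Algorithms}

Let $(V,\TT)$ be regular and well-posed. The \textbf{Bellman operator}
$Tv = \bigvee_\sigma T_\sigma v$ is order preserving, and $Tv = T_\sigma v$ exactly
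when $\sigma$ is $v$-greedy. The \textbf{fundamental optimality properties} hold if
$\{v_\sigma : \sigma \in \Sigma\}$ has a greatest element $v^*$, this element is the
only fixed point of $T$, and $v_\sigma = v^*$ exactly when $\sigma$ is $v^*$-greedy.

Select a greedy policy $\sigma$ at each $v$, and put $Hv = v_\sigma$ and
$W_m v = T_\sigma^m v$. Value function iteration (VFI), Howard policy iteration (HPI)
and optimistic policy iteration (OPI) iterate $T$, $H$ and $W_m$, respectively. We
say that an algorithm \textbf{converges globally} if its iterates order converge to
$v^*$ from every $v \in V$.

\begin{theorem}[\citealp{ss2025}, Lemma~4.1 and Theorem~5.3]\label{t:known}
If $(V,\TT)$ is regular, well-posed and order continuous, then $T$ is order
continuous and the fundamental optimality properties hold. If $v \leq Tv$, then
$T^n v$, $H^n v$ and $W_m^n v$ all increase to $v^*$.
\end{theorem}

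\citet{sp2025} reach their Theorems~5.1 and~5.3 by combining this result with two
facts that we also use.
\begin{enumerate}
\item[(F1)] An order continuous concave ADP on $V$ that satisfies the perimeter
condition is well-posed (their Theorem~4.1, due to \citealp{mm2019}).
\item[(F2)] An absolutely order contracting ADP on $V$ is order continuous and
well-posed (their Lemma~4.2 and Theorem~4.4).
\end{enumerate}

\section{Fixed Point Results}\label{s:fp}

\subsection{Continuity from Above}

Let $S$ be an order preserving self-map of $V$ and let $U = [a,b]$ with $a \in V$.
We call $S$
\begin{itemize}
\item \textbf{Lipschitz on $U$} if there is an $L > 0$ such that
$Sw \leq Su + Ltb$ whenever $u,w \in U$, $t \geq 0$ and $u \leq w \leq u + tb$, and
\item \textbf{tight on $U$} if, for each $u \in U$ and each sequence
$d_n \downarrow 0$ in $V$, there are $t_0 > 0$ and $c_n \downarrow 0$ in $E$ such
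that, for all $n$,
\[
w \in U, \quad 0 < t \leq t_0, \quad u - td_n \leq w \leq u
\quad \implies \quad Su - Sw \leq tc_n.
\]
\end{itemize}
Tightness restricts only downward perturbations and is not uniform in $u$. For this
reason the Bellman operator can inherit it from a single greedy policy at each
point. The next theorem converts it into control of upward perturbations.

\begin{theorem}\label{t:cont}
Let $V$ be admissible and let $S$ be an order preserving self-map of $V$ that is
Lipschitz and tight on $U$. If $v_n \downarrow v$ in $U$, then
$Sv_n \downarrow Sv$.
\end{theorem}

\begin{proof}
Put $d_n = v_n - v$ and $\Delta = \bigwedge_n Sv_n - Sv \in V$. We must show that
$\Delta = 0$. Fix $N = 2^p$ with $p \in \NN$.

\emph{Step 1: a tree of perturbations.} Let $J$ be the countable set of strictly
increasing finite sequences in $\NN$, including the empty one. Given
$j = (n_1,\ldots,n_k) \in J$ and a word $\omega \in \{0,\ldots,N-1\}^k$, set
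\[
u_\omega = v + \sum_{l=1}^k \omega_l N^{-l} d_{n_l}
\quad \text{and} \quad
G_\omega(t) = \bigwedge_n S(u_\omega + td_n) \qquad (0 \leq t \leq N^{-k}).
\]
Since $\sum_l \omega_l N^{-l} + N^{-k} \leq 1$, every argument of $S$ here lies in
$[v,v_1] \subset U$. Note that $G_\omega(0) = Su_\omega$. Define
\[
e_{j,n} = \sum_{|\omega| = k} \, \sum_{i=0}^{N-1}
\left[ S(u_\omega + iN^{-k-1}d_n) - G_\omega(iN^{-k-1}) \right].
\]
The sum is finite, so $e_{j,n} \downarrow 0$ in $E_b$. Let $(s_\varphi)$ be the
family given by Lemma~\ref{l:sum}, and fix $\varphi \in \NN^J$. Choose
$n_1 < n_2 < \cdots$ recursively so that $n_{k+1} \geq \varphi(j_k)$, where
$j_k = (n_1,\ldots,n_k)$. From now on $u_\omega$ and $G_\omega$ are formed with this
sequence. Put
\[
I_\omega = G_\omega(N^{-|\omega|}) - Su_\omega \geq 0
\quad \text{and} \quad
\Delta_k = \sum_{|\omega| = k} I_\omega,
\]
so that $\Delta_0 = \Delta$.

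\emph{Step 2: refining the tree loses little.} Let $|\omega| = k$, $t = N^{-k-1}$
and $n = n_{k+1}$. Write $\omega i$ for $\omega$ followed by the digit $i$. For
$m \geq n$ we have $u_{\omega i} + td_m \geq u_\omega + (i+1)td_m$. Hence
$G_{\omega i}(t) \geq G_\omega((i+1)t)$, and so
\[
I_{\omega i} \geq \left[ G_\omega((i+1)t) - G_\omega(it) \right]
- \left[ S(u_\omega + itd_n) - G_\omega(it) \right].
\]
When we sum over $i$, the first brackets telescope to $I_\omega$. Summing also over
$\omega$ gives
$\Delta_{k+1} \geq \Delta_k - e_{j_k,n} \geq \Delta_k - e_{j_k,\varphi(j_k)}$. The
$j_k$ are distinct and $\Delta - \Delta_k \leq b$, so Lemma~\ref{l:sum} yields
\begin{equation}\label{eq:lower}
\Delta \leq \Delta_k + s_\varphi \qquad (k \geq 0).
\end{equation}

\emph{Step 3: an integral bound for $\Delta_k$.} For $\xi \in (0,1]$, let $\xi|k$ be
the first $k$ digits of the nonterminating base $N$ expansion of $\xi$. Define the
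step functions
\[
h_k(\xi) = N^k \left[ Su_{\xi|(k+1)} - Su_{\xi|k} \right].
\]
The Lipschitz property gives $0 \leq h_k \leq Lb$. For $|\omega| = k$, let
$\omega'$ be $\omega$ followed by the digit $N-1$. The Lipschitz property also gives
\[
G_\omega(N^{-k}) \leq S(u_{\omega'} + N^{-k-1}d_{n_{k+1}})
\leq Su_{\omega'} + LN^{-k-1}b.
\]
Now sum over the $N^k$ words $\omega$. Each set $\{\xi : \xi|(k+1) = \omega'\}$ has
length $N^{-k-1}$, and $h_k \geq 0$. Therefore
\begin{equation}\label{eq:upper}
\Delta_k \leq \sum_{|\omega| = k} \left[ Su_{\omega'} - Su_\omega \right]
+ \frac{L}{N}\,b \leq N \int h_k + \frac{L}{N}\,b.
\end{equation}

\emph{Step 4: the integrands vanish.} Fix $\xi$ and let
$u = \bigvee_k u_{\xi|k} \in U$. Since $\sum_{l>k}(N-1)N^{-l} = N^{-k}$, we have
$u - N^{-k}d_{n_{k+1}} \leq u_{\xi|k} \leq u$. Take $t_0$ and $(c_n)$ from tightness
at $u$. Once $N^{-k} \leq t_0$,
\[
0 \leq h_k(\xi) \leq N^k \left[ Su - Su_{\xi|k} \right] \leq c_{n_{k+1}}.
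\]
Thus $h_k(\xi) \too 0$ for every $\xi$. Lemma~\ref{l:bct}, applied to $h_k/L$, gives
$\bigwedge_k \int h_k = 0$.

By \eqref{eq:lower} and \eqref{eq:upper}, it follows that
$\Delta \leq s_\varphi + (L/N)b$. Taking the infimum over $\varphi$ gives
$\Delta \leq (L/N)b$. Since $N$ can be arbitrarily large, $\Delta = 0$.
\end{proof}

\subsection{Stability of Fixed Points}

\begin{theorem}\label{t:fp}
Let $V$ be admissible and let $S$ be an order continuous self-map of $V$ with
exactly one fixed point $\bar v$. Suppose that $S$ is Lipschitz and tight on
$[\bar v,b]$. If $(v_n) \subset V$ satisfies $v_{n+1} - Sv_n \too 0$ or
$v_n - Sv_n \too 0$, then $v_n \too \bar v$.
\end{theorem}

\begin{proof}
If $w \leq Sw$, then $\bigvee_n S^n w$ is a fixed point by order continuity, so
$w \leq \bigvee_n S^n w = \bar v$. In particular, $S^n 0 \uparrow \bar v$.

Take $i \in \{0,1\}$ and $e_n \downarrow 0$ with $|v_{n+i} - Sv_n| \leq e_n$. Let
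$p_k = \bigwedge_{n \geq k} v_n \uparrow p$ and
$q_k = \bigvee_{n \geq k} v_n \downarrow q$. For $n \geq k$ we have
$Sp_k - e_k \leq v_{n+i} \leq Sq_k + e_k$. Hence
\[
Sp_k - e_k \leq p \leq q \leq Sq_k + e_k \qquad (k \in \NN).
\]
Order continuity gives $Sp \leq p$. Thus $S^n 0 \leq p$ for all $n$, and
$\bar v \leq p$. It follows that $q_k \downarrow q$ within $[\bar v,b]$.
Theorem~\ref{t:cont} now gives $q \leq Sq$, so $q \leq \bar v$. We conclude that
$p = q = \bar v$.
\end{proof}

\section{Optimality and Global Convergence}\label{s:opt}

\subsection{Concave ADPs}

By \textbf{safeguarded OPI} we mean the iteration
$v_{n+1} = Tv_n \vee W_{m_n}v_n$, with arbitrary $m_n \in \NN$. It needs no extra
operator evaluations, because $Tv_n$ is the first step in computing $W_{m_n}v_n$.

\begin{theorem}\label{t:concave}
Let $V$ be admissible and let $(V,\TT)$ be regular, order continuous and concave.
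Suppose that the perimeter condition holds or, more generally, that $(V,\TT)$ is
well-posed and $v_\sigma \notin \partial V$ for at least one $\sigma$. Then
\begin{enumerate}
\item the fundamental optimality properties hold,
\item VFI, HPI and safeguarded OPI converge globally, and
\item $v_n \too v^*$ for every $(v_n) \subset V$ with $v_{n+1} - Tv_n \too 0$ or
$v_n - Tv_n \too 0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By (F1), the perimeter condition implies the more general hypothesis.
Theorem~\ref{t:known} gives (i) and order continuity of $T$. Moreover,
$v^* \geq \alpha b$ for some $\alpha > 0$. We check the conditions of
Theorem~\ref{t:fp} on $U = [v^*,b]$.

For the Lipschitz property, take $u,w \in U$ with $u \leq w \leq u + tb$. Then
$\gamma w \leq u$, where $\gamma = (1 + t/\alpha)^{-1}$. If $\sigma$ is $w$-greedy,
concavity and $T_\sigma 0 \geq 0$ give
\[
Tu \geq T_\sigma(\gamma w) \geq \gamma T_\sigma w = \gamma Tw.
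\]
Hence $Tw \leq (1 + t/\alpha)Tu \leq Tu + (t/\alpha)b$.

For tightness, take $u \in U$ and $d_n \downarrow 0$ in $V$, and let $\sigma$ be
$u$-greedy. The points $u - \alpha d_n$ lie in $V$ and increase to $u$. Therefore
$c_n := \alpha^{-1}[T_\sigma u - T_\sigma(u - \alpha d_n)] \downarrow 0$. If
$0 < t \leq \alpha$ and $w \in U$ satisfies $w \geq u - td_n$, then
\[
Tw \geq T_\sigma(u - td_n)
\geq \left(1 - \frac{t}{\alpha}\right) T_\sigma u
+ \frac{t}{\alpha}\, T_\sigma(u - \alpha d_n) = Tu - tc_n.
\]

Theorem~\ref{t:fp} now gives (iii), which includes global convergence of VFI. For
HPI, note that $Hv \leq THv$ for every $v$, so Theorem~\ref{t:known} applies after
one step. For safeguarded OPI we claim that $T^n 0 \leq v_n \leq T^n b$. This holds
at $n = 0$. If it holds at $n$, then $v_{n+1} \geq Tv_n \geq T^{n+1}0$. Also
$Tv_n \leq T^{n+1}b$ and $W_{m_n}v_n \leq T^{n+m_n}b \leq T^{n+1}b$, which proves
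the claim. Both bounds converge to $v^*$.
\end{proof}

\begin{remark}\label{r:cert}
The theorem provides an error certificate. If $\sigma$ is greedy for $w = T^n 0$,
then $w \leq T_\sigma w$ and hence $w \leq v_\sigma$. So
$0 \leq v^* - v_\sigma \leq T^n b - T^n 0$, and the right side decreases to zero.
\end{remark}

\subsection{Order Contracting ADPs}

\begin{theorem}\label{t:contract}
Let $V$ be admissible. If $(V,\TT)$ is regular and absolutely order contracting with
bounded majorants, then conclusions {\upshape (i)--(iii)} of
Theorem~\ref{t:concave} hold.
\end{theorem}

\begin{proof}
By (F2), Theorem~\ref{t:known} applies. Each $K_\sigma$ is order continuous and
hence positive. If $u \leq w \leq u + tb$ and $\sigma$ is $w$-greedy, then
$Tw - Tu \leq T_\sigma w - T_\sigma u \leq tK_\sigma b \leq Ltb$. If
$u - td_n \leq w \leq u$ and $\sigma$ is $u$-greedy, then
$Tu - Tw \leq T_\sigma u - T_\sigma w \leq tK_\sigma d_n$, and
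$K_\sigma d_n \downarrow 0$ when $d_n \downarrow 0$. So $T$ is Lipschitz and tight on
$V$, and hence on $[v^*,b]$. The last paragraph of the previous proof applies
unchanged.
\end{proof}

\subsection{Necessity of Admissibility}

Let $Y = [0,2]^\NN \subset \ell^\infty$, and write $\one$ and $\two$ for the constant
sequences. Then $V \times Y$ is the order interval $[0,(b,\two)]$ in the countably
Dedekind complete Riesz space $E \times \ell^\infty$. Passing from $V$ to
$V \times Y$ amounts to adding countably many states.

\begin{theorem}\label{t:iff}
The following statements are equivalent.
\begin{enumerate}
\item $V$ is admissible.
\item VFI converges globally for every regular, order continuous, concave ADP on
$V \times Y$ that satisfies the perimeter condition.
\item VFI converges globally for every regular, absolutely order contracting ADP on
$V \times Y$ with bounded majorants.
\end{enumerate}
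\end{theorem}

The factor $Y$ is used in the construction below, and we do not claim necessity for
programs on $V$ alone. In the next lemma we identify $E_b$ with
$bm\Xsf/\mathcal N$.

\begin{lemma}\label{l:bad}
If $V$ is not admissible, there are a measurable $c \colon \Xsf \to [0,1]$, not
a.e.\ zero, and functions $g_n \colon [0,2] \times \Xsf \to [0,3]$, measurable in the
second argument, such that
\begin{enumerate}
\item[\upshape (a)] each $g_n(\cdot,x)$ is nondecreasing and $1$-Lipschitz,
\item[\upshape (b)] $g_n(2,x) \geq \sup_m g_m(1,x) + c(x)/2$ for all $n$ and $x$, and
\item[\upshape (c)] for each $y \in Y$, the supremum $\sup_n g_n(y_n,x)$ is attained
at a.e.\ $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Case 1: {\upshape (D)} fails.} There are $a_{j,n} \downarrow 0$ in $V$ and
$c > 0$ with $\bigvee_j a_{j,\varphi(j)} \geq c$ for all $\varphi$. After replacing
$a_{j,n}$ by $a_{j,n} \wedge c$, all these suprema equal $c$. By altering
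representatives on one null set, we may assume that
$0 \leq a_{j,n}(x) \leq c(x) \leq 1$ and $a_{j,n}(x) \downarrow 0$ at every $x$. Put
\[
a_n(x) = \sup_j \frac{a_{j,n}(x)}{2j}
\quad \text{and} \quad
g_n(t,x) = tc(x) + a_n(x).
\]
Then $0 \leq a_n \leq c/2$, and (a) and (b) follow. Also $a_n(x) \downarrow 0$,
because the $j$th term tends to zero and is at most $1/(2j)$.

For (c), fix $y$, let $\ell = \sup_n y_n$, and choose $\varphi$ with
$y_{\varphi(j)} \geq \ell - 1/(4j)$. At a.e.\ $x$ with $c(x) > 0$, some $j$ satisfies
$a_{j,\varphi(j)}(x) > c(x)/2$. For this $j$,
\[
g_{\varphi(j)}(y_{\varphi(j)},x)
> \left(\ell - \frac{1}{4j}\right)c(x) + \frac{c(x)}{4j}
= \ell c(x) \geq \limsup_n g_n(y_n,x).
\]
A real sequence with a term above its upper limit attains its supremum. Where
$c(x) = 0$, all terms vanish. This proves (c).

\emph{Case 2: {\upshape (M)} fails.} There are $V$-valued step functions $h_k$ with
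$h_k(\xi) \downarrow 0$ for each $\xi$ and $c := \bigwedge_k \int h_k > 0$. Only
countably many values are involved, so we can choose representatives such that, for
all $k$, $\xi$ and $x$,
\[
0 \leq h_{k+1}(\xi,x) \leq h_k(\xi,x) \leq 1
\quad \text{and} \quad
\int_0^1 h_k(\xi,x)\,d\xi \geq c(x) \geq 0.
\]
The function $h = \inf_k h_k$ is jointly measurable. For each fixed $\xi$, it
vanishes at a.e.\ $x$. For all $n$, let $g_n = g$, where $g(t,x) = 0$ if $c(x) = 0$
and otherwise
\[
g(t,x) = \int_0^{(t-1)^+} \bigl( h(\xi,x) - c(x)/2 \bigr)^+ \, d\xi.
\]
Property (a) is clear. Dominated convergence gives
$\int_0^1 h(\xi,x)\,d\xi \geq c(x)$. Hence $g(2,x) \geq c(x)/2$, while $g(1,x) = 0$.
This is (b).

For (c), fix $y$ and let $\ell = \sup_n y_n$. If $\ell \leq 1$ or $c(x) = 0$, all
terms vanish. Suppose that $\ell > 1$. At a.e.\ $x$ with $c(x) > 0$, some $k$
satisfies $h_k(\ell - 1,x) < c(x)/2$. The step function $h_k(\cdot,x)$ is constant on
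a left neighborhood of $\ell - 1$, so the integrand vanishes there. Thus
$g(\cdot,x)$ is constant on $(\ell - \eta,\ell]$ for some $\eta > 0$. Any $n$ with
$y_n > \ell - \eta$ attains the supremum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:iff}]
If $V$ is admissible, then so is $V \times Y$, by Lemma~\ref{l:spaces}. Statements
(ii) and (iii) then follow from Theorems~\ref{t:concave} and~\ref{t:contract}.

Suppose that $V$ is not admissible. We construct one ADP that violates both (ii) and
(iii). Take $c$ and $(g_n)$ from Lemma~\ref{l:bad}. A policy is a pair
$\sigma = (y,\tau)$, where $y \in Y$ and $\tau \colon \Xsf \to \NN$ is measurable. For
$z \in Y$, set $Rz = (1,z_1,z_2,\ldots)$ and
\[
f_\sigma(z)(x) = g_{\tau(x)}(y_{\tau(x)},x) - (y_{\tau(x)} - z_{\tau(x)})^+,
\qquad
T_\sigma(v,z) = \left( \frac{3 + f_\sigma(z)}{6},\; Rz \right).
\]
The first component lies in $[b/6,b]$, so $T_\sigma$ maps $V \times Y$ into itself.
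It is order preserving, concave and order continuous, as one checks at each $x$ and
each coordinate. Any fixed point has second component $\one$, and so dominates
$(b,\two)/6$. Thus the perimeter condition holds.

Next, let $K_\sigma(v,z) = (z_{\tau(\cdot)}/6, (0,z_1,z_2,\ldots))$. This operator is
linear and order continuous on $E \times \ell^\infty$, and it majorizes the
differences of $T_\sigma$. Moreover, $K_\sigma(b,\two) \leq (b,\two)$ and
\[
K_\sigma^n(b,\two)
= \left( \tfrac13 \one_{\{\tau \geq n\}},\; 2 \cdot \one_{\{n+1,n+2,\ldots\}} \right)
\downarrow 0.
\]
So the ADP is absolutely order contracting with bounded majorants.

For regularity, put $f(z)(x) = \sup_n g_n(z_n,x)$. By (a), $f_\sigma(z) \leq f(z)$ for
every $\sigma$. Given $z$, take $y = z$ and let $\tau(x)$ be the least maximizing
index, with $\tau(x) = 1$ if there is none. This $\tau$ is measurable, and
$f_\sigma(z) = f(z)$ a.e.\ by (c). Hence the ADP is regular, with
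\[
T(v,z) = \left( \frac{3 + f(z)}{6},\; Rz \right)
\quad \text{and} \quad
v^* = \left( \frac{3 + f(\one)}{6},\; \one \right).
\]
Coordinate $n+1$ of $R^n\two$ equals $2$, so (b) gives
$f(R^n\two) \geq f(\one) + c/2$. For every $n$, the first component of
$T^{n+1}(b,\two)$ therefore exceeds that of $v^*$ by at least $c/12$. So VFI does not
converge globally.
\end{proof}

\subsection{The Hypotheses on the Program}

The next two examples have admissible value spaces. The first, of the type found in
\citet{strauch1966}, shows that regularity cannot be dropped.

\begin{example}
On $[0,2] \times Y$, let $T_j(v,z) = (z_j,Rz)$ for $j \in \NN$. These operators are
affine and order continuous, and each has the unique fixed point $(1,\one)$. So does
their supremum $T(v,z) = (\sup_j z_j,Rz)$. Yet the first component of $T^n(2,\two)$
equals $2$ for all $n$.
\end{example}

The second shows that well-posedness alone is not enough in
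Theorem~\ref{t:concave}, and that the bound on the majorants cannot be dropped from
Theorem~\ref{t:contract}.

\begin{example}
On $[0,1]^2$, let $T_j v = (\min\{1,jv_2\},\, v_2/2)$ for $j \in \NN$. This ADP is
regular, concave and absolutely order contracting, with $K_j v = (jv_2, v_2/2)$. Its
value function is $0 \in \partial V$, but $T^n(1,1) = (1,2^{-n})$.
\end{example}

\subsection{Optimistic Policy Iteration}

The safeguard in Theorem~\ref{t:concave} cannot be removed, even when greedy policies
are unique.

\begin{example}\label{e:opi}
Fix $m \geq 2$ and let $V = [0,2]^m$ and $\Sigma = [1,2]$. Put $f_1 \equiv 1$. For
$\sigma > 1$, put $\delta_\sigma = (\sigma - 1)/8$ and
\[
f_\sigma(t) = \delta_\sigma
+ \left( \frac{1+\sigma}{2} - \delta_\sigma \right) \min\{t/\sigma,\,1\}.
\]
Let $T_\sigma v = (f_\sigma(v_m),v_1,\ldots,v_{m-1})$. These maps are order
preserving, continuous and concave. A fixed point has equal coordinates, which are
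positive because $f_\sigma(0) > 0$. So the perimeter condition holds.

For $\sigma > 1$ we have $f_\sigma(t) \leq (1+t)/2$, with equality only at
$t = \sigma$. Hence the unique $v$-greedy policy is $\sigma = \max\{1,v_m\}$, and
$v^* = (1,\ldots,1)$. For this $\sigma$ we have
$W_m v = (f_\sigma(v_1),\ldots,f_\sigma(v_m))$. Start OPI at $(0,\ldots,0,2)$. After
$k$ steps the last coordinate is $1 + 2^{-k}$. Since
$f_\sigma(t) \leq \delta_\sigma + t$ for $\sigma > 1$, the first coordinate never
exceeds $\sum_{k \geq 0} 2^{-k}/8 = 1/4$. So OPI does not converge to $v^*$.
\end{example}

A uniform lower bound on rewards excludes this behavior, whether or not $V$ is
admissible. The proof joins a concavity estimate in the style of \citet{du1990} to
the residual argument used for contractions in \citet[\S 2.5]{bertsekas2022}.

\begin{proposition}\label{p:opi}
Let $(V,\TT)$ be regular, order continuous and concave. Suppose that there is an
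$\varepsilon \in (0,1)$ with $T_\sigma 0 \geq \varepsilon b$ for all $\sigma$. Then
\[
|W_m^k v - v^*| \leq (1 + 1/\varepsilon)(1 - \varepsilon)^k\, b
\qquad (v \in V,\; m,k \in \NN).
\]
\end{proposition}

\begin{proof}
The perimeter condition holds, so (F1) and Theorem~\ref{t:known} apply. Let
$\rho = 1 - \varepsilon$. For $u,w \in V$ and $\delta \geq 0$, write
$u \succeq_\delta w$ if $u \geq (1-\delta)w$. This always holds when $\delta \geq 1$,
and $u \succeq_\delta w \succeq_\eta z$ implies $u \succeq_{\delta+\eta} z$. If
$u \succeq_\delta w$ with $\delta \leq 1$, then
\[
T_\sigma u \geq (1-\delta)T_\sigma w + \delta\varepsilon b
\geq (1 - \rho\delta)T_\sigma w.
\]
Thus $u \succeq_\delta w$ implies $T_\sigma u \succeq_{\rho\delta} T_\sigma w$, the
case $\delta > 1$ following from the case $\delta = 1$. Taking $\sigma$ to be
$w$-greedy gives the same implication for $T$.

Let $v_k = W_m^k v$, with greedy policy $\sigma$. Suppose that
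$Tv_k \succeq_{\rho^{mk}} v_k$, as is true for $k = 0$. Then
$T_\sigma^{i+1}v_k \succeq_{\rho^{mk+i}} T_\sigma^i v_k$ for all $i \geq 0$. The case
$i = m$ gives the supposition at $k+1$. The cases $1 \leq i < m$ give
$v_{k+1} \succeq_{\eta_k} Tv_k$, where $\eta_k = \sum_{i=1}^{m-1}\rho^{mk+i}$. Hence
$v_k \succeq_{\delta_k} v^*$, where $\delta_0 = 1$ and
$\delta_{k+1} = \rho\delta_k + \eta_k$. Solving the recursion,
\[
\rho^{-k}\delta_k = 1 + \sum_{j=0}^{k-1} \sum_{i=0}^{m-2} \rho^{(m-1)j+i}
\leq 1 + 1/\varepsilon.
\]
This bounds $v^* - v_k$. In the other direction, $v_k \leq T^{mk}b$ and
$v^* \succeq_{\rho^{mk}} T^{mk}b$, so $v_k - v^* \leq \rho^{mk}b$.
\end{proof}

\section{ADP Applications}\label{s:app}

\subsection{Risk-Sensitive Exit without Discounting}

The risk-sensitive model of \citet[\S 6.1]{sp2025} has a bounded $b$ and rewards
bounded away from zero, so Proposition~\ref{p:opi} applies to it. Here we treat a
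model with no such uniformity.

Let $V = [0,\one] \subset bm\Xsf$. Each policy $\sigma$ specifies a substochastic
kernel $P_\sigma$ on $\Xsf$, with exit probability $q_\sigma = \one - P_\sigma\one$. It
also specifies a measurable exit payoff $r_\sigma \colon \Xsf \to [\alpha,1]$ and a
measurable coefficient of risk aversion
$\theta_\sigma \colon \Xsf \to (0,\Theta]$, where $\alpha,\Theta > 0$. Writing
$\theta = \theta_\sigma(x)$, set
\[
(T_\sigma v)(x) = -\frac{1}{\theta} \ln \left[
\int e^{-\theta v(x')} P_\sigma(x,dx') + q_\sigma(x)e^{-\theta r_\sigma(x)} \right].
\]

\begin{proposition}
Suppose that this ADP is regular and that $P_\sigma^n\one \to 0$ pointwise for each
$\sigma$. Then the conclusions of Theorem~\ref{t:concave} hold. Moreover, if
measurable sets $\Xsf_n$ increase to $\Xsf$ and $v_n \in V$ satisfies $v_n = Tv_n$ on
$\Xsf_n$, then $v_n \to v^*$ pointwise.
\end{proposition}

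\begin{proof}
Each $T_\sigma$ is an order preserving self-map of $V$. It is concave by H\"older's
inequality and order continuous by dominated convergence. Suppose that
$v = T_\sigma v$. Jensen's inequality for the power $\Theta/\theta \geq 1$ gives
$e^{-\Theta v} \leq P_\sigma e^{-\Theta v} + q_\sigma e^{-\Theta\alpha}$. So
$w = e^{-\Theta v} - e^{-\Theta\alpha}$ satisfies $w \leq P_\sigma w$, and hence
$w \leq P_\sigma^n\one \to 0$. Therefore $v \geq \alpha$, which is the perimeter
condition. Lemma~\ref{l:spaces} and Theorem~\ref{t:concave} now apply. The last claim
follows from part (iii) of that theorem, since
$|v_n - Tv_n| \leq \one_{\Xsf \setminus \Xsf_n} \downarrow 0$.
\end{proof}

Thus solutions on truncated state spaces converge, whatever boundary values in
$[0,1]$ are used. The assumptions allow, for every $n$, a state from which exit within
$n$ steps is impossible. In that case $T_\sigma^n\one - T_\sigma^n 0$ has supremum
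norm one for all $n$, so the contraction condition of \citet{psy2026b} fails.

\subsection{Nonadditive Notions of Negligibility}

Theorem~\ref{t:iff} has content when values are identified outside events that are
negligible in a nonprobabilistic sense.

\begin{example}
Let $E$ be the bounded Borel functions on $\NN^\NN$ modulo meager sets, with
$b = \one$. Let $a_{j,n}$ be the indicator of $\{x : x_j > n\}$. Then
$a_{j,n} \downarrow 0$. However, $\bigvee_j a_{j,\varphi(j)}$ is the indicator of a
dense open set, and so equals $b$, for every $\varphi$. Thus (D) fails. By
Theorem~\ref{t:iff}, the hypotheses of \citet[Theorem~5.1]{sp2025} alone do not imply
global convergence of VFI.
\end{example}

Now let $\nu$ be a \textbf{continuous submeasure} on $\Xsf$. This is a finite,
monotone, subadditive function on the measurable sets, with
$\nu(\emptyset) = 0 < \nu(\Xsf)$, such that $\nu(A_n) \to 0$ whenever
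$A_n \downarrow \emptyset$. Such set functions can represent ambiguous beliefs.
Continuity makes $\nu$ countably subadditive. It also gives $\nu(A_n) \to 0$ along
disjoint sequences, so every disjoint family of non-null sets is countable. Let
$L^\infty(\nu)$ be $bm\Xsf$ modulo the $\nu$-null sets.

\begin{proposition}\label{p:maharam}
The interval $V = [0,\one] \subset L^\infty(\nu)$ always satisfies {\upshape (D)}. The
equivalent statements of Theorem~\ref{t:iff} hold for $V$ if and only if some
probability measure has the same null sets as $\nu$.
\end{proposition}

The separation argument below follows the idea of \citet{christensen1978}, who linked
control measures to Fubini properties.

\begin{proof}
Given $(a_{j,n})$ as in (D) and $\varepsilon > 0$, choose $\varphi$ with
$\nu\{a_{j,\varphi(j)} > \varepsilon\} \leq \varepsilon 2^{-j}$. Any lower bound $c$ of
the suprema in (D) then has $\nu\{c > \varepsilon\} \leq \varepsilon$. As
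$\varepsilon$ is arbitrary, $c \leq 0$. So (D) holds. If an equivalent probability
exists, then $V$ is admissible by Lemma~\ref{l:spaces}.

Conversely, let $V$ be admissible and fix $A$ with $\nu(A) > 0$. Let $C_k$ be the
convex hull of $\{\one_B : \nu(B) \leq 2^{-k}\}$, and let $Q$ be the set of
$f \in L^\infty(\nu)$ with $f \geq 1/2$ a.e.\ on $A$. Suppose that every $C_k$ meets
$Q$. In a convex combination lying in $Q$, reduce each weight to a dyadic rational at
least half as large, and give the remaining weight to $\emptyset$. This yields a step
function $h_k$ with $\int h_k \geq \one_A/4$ whose values are indicators of sets of
submeasure at most $2^{-k}$. Countable subadditivity gives $h_k(\xi) \too 0$ for each
$\xi$, contradicting Lemma~\ref{l:bct}.

Hence some $C_k$ misses the convex set $Q$, which has interior points in the essential
supremum norm. There is then a nonzero continuous linear functional $\lambda$ with
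$\sup_{C_k}\lambda \leq \inf_Q \lambda$. The set $Q$ is stable under adding
nonnegative functions, and under adding functions that vanish on $A$. So $\lambda$ is
positive and is carried by $A$. Normalize it so that $\lambda(\one_A) = 1$. Then
$\lambda(\one_B) \leq 1/2$ whenever $\nu(B) \leq 2^{-k}$.

Let $\mu(B) = \inf\{\lim_n \lambda(\one_{B_n}) : B_n \uparrow B\}$. This is the
countably additive part of $\lambda$ \citep{yh1952}, and it vanishes on $\nu$-null
sets. If $B_n \uparrow A$, then eventually $\nu(A \setminus B_n) \leq 2^{-k}$. Hence
$\mu(A) \geq 1/2$. Remove from $A$ a maximal disjoint family of subsets that are
$\mu$-null but not $\nu$-null. The family is countable, so what remains is a non-null
set on which $\mu$ and $\nu$ have the same null subsets.

Thus every non-null set contains a non-null set on which $\nu$ is equivalent to a
probability. A maximal disjoint family of such sets is countable and covers $\Xsf$ up
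to a $\nu$-null set. A convex combination of the corresponding probabilities, with
strictly positive weights, is equivalent to $\nu$.
\end{proof}

\citet{talagrand2008} showed that some continuous submeasures have no equivalent
probability. Hence (M) does not follow from (D), and weak $\sigma$-distributivity alone
does not guarantee global convergence.

\section{Conclusion}

On admissible intervals, which include those in the standard function spaces, the
conditions of \citet{sp2025} for concave programs make value iteration globally
convergent and stable under vanishing errors. So do their conditions for absolutely
order contracting programs, when the majorants are bounded. After countably many states
are added, admissibility is exactly what these conclusions require. The argument relies
on greedy policies existing throughout an order interval. It would be useful to know
how far it extends when they exist only on a smaller class, such as the continuous
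functions.

\end{document}
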